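# Which Communication Channels Can Guarantee Privacy without Injected Noise in Distributed Formation Control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which channels can make formation control differentially private when no noise is injected. Single-integrator agents on a tree use arbitrary deterministic controllers, with no limit on time or input size. The channel is known, memoryless and noisy, and it lets neighbours communicate. The eavesdropper sees every received signal and the final formation. For every such channel, the least worst-case formation error under $(\epsilon,\delta)$-differential privacy is characterized by a quantity that involves only one channel use. The characterization holds for small $\epsilon$, vanishing $\delta$ and an arbitrarily large reference range, up to channel-independent factors in the error and in $\epsilon$. A dichotomy is also proved. If the output laws contain approximate line segments in the Hellinger metric, inherent noise emulates every finite-valued privacy mechanism to any precision, and its optimal error for vanishing $\delta$ equals that of a trusted curator. Otherwise the error is larger by a power of $1/\epsilon$, for small $\epsilon$ and all $\delta\le\epsilon^2$. For generalized Gaussian noise of shape $\beta$, the transition occurs at $\beta=1/2$, and below it the optimal error has order $\epsilon^{-2/(1+2\beta)}$.

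## 1. Introduction

Agents that move into a formation must exchange information (Oh et al., 2015), and this exchange can disclose the geometry that they were asked to adopt. Differential privacy (DP) limits what an observer can learn from it (Dwork and Roth, 2014). In cooperative control, DP is usually obtained by injecting noise whose law the designer chooses (Huang et al., 2012; Nozari et al., 2017; Hawkins and Hale, 2020).

Ma et al. (2026a) asked whether the noise already present in the links can do the same job. They studied a linear quadratic regulator under Gaussian noise with distance-dependent variance. Ma et al. (2026b) treated a richer propagation model and private cost weights. Inherent randomness has also been used in wireless federated learning (Liu and Simeone, 2020), quantized control (Liu et al., 2026) and coding over a binary symmetric channel (Rassouli and Varasteh, 2026). Each of these works fixes a channel model and a class of schemes. Since a designer does not choose the law of inherent noise, a more basic question remains: for a given channel, what can the best controller achieve, and when is this as good as injected noise?

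This paper answers the question for known memoryless channels and single integrators on a tree, with time and inputs unrestricted. The eavesdropper sees all receptions and the final formation. There are two main results.

- Theorem 1 gives the optimal error of every channel for small $\epsilon$ and vanishing $\delta$, up to channel-independent factors in the error and in $\epsilon$. The lower bound covers all deterministic controllers, including nonlinear ones with unbounded memory and infinite horizon.
- Theorem 2 gives a necessary and sufficient condition for inherent noise to match a trusted curator at every $\epsilon$. A channel that fails the condition loses a power of $1/\epsilon$. No channel loses only a constant or a logarithmic factor as $\epsilon\to0$.

Several ingredients come from other areas. Producing a random bit by a walk of weak signals appears in information complexity (Braverman et al., 2013; Braverman and Mao, 2014) and in sequential sampling (Morris and Strack, 2019). Li and Liu (2026) reproduce general experiments by sequential sampling, but do not require the samples to reveal no more than the result. Clipped likelihood ratios underlie the private tests of Canonne et al. (2019). The condition in Theorem 2 is a version of Laakso's line-fitting property, which separates snowflake metric spaces from all others (Tyson and Wu, 2005).

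**Notation:** $\|\cdot\|$ is the Euclidean norm of a vector or the $L^2$ norm of a function, and $(a)_+=\max\{a,0\}$. Clipping at $\kappa$ means projecting onto $[-\kappa,\kappa]$. For laws $P,Q$ with densities $p,q$, define
$$H(P,Q)=\|\sqrt p-\sqrt q\|,\qquad \Delta_\epsilon(P,Q)=\int(p-e^\epsilon q)_++\int(q-e^\epsilon p)_+ .$$
The total variation distance satisfies $H^2/2\le \mathrm{TV}\le H$. Two laws are *$\eta$-close* if $\mathrm{TV}\le\eta$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

## 2. Preliminaries and Problem Statement

### 2.1 Multi-agent Systems

There are $N\ge2$ agents with dynamics
$$x_i(t+1)=x_i(t)+u_i(t),\qquad x_i(t),u_i(t)\in\mathbb R^n. \tag{1}$$
The joint state is $x=(x_1,\dots,x_N)$, and $x(0)$ is deterministic and public.

**Assumption 1.** The undirected communication graph is a tree.

Give each edge an orientation. Edge $l=(i,j)$ carries a reference $d_l\in[0,L\theta]^n$, the desired value of $x_i-x_j$. It is known to agents $i$ and $j$ only. The integer $L\ge1$ and the length $\theta>0$ are public. The private database is $D=(d_l)_l$.

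### 2.2 Communication Noise Model

At time $t$, agent $i$ receives $y_i(t)$, which takes values in a standard Borel space. Given the past,
$$y(t)=(y_1(t),\dots,y_N(t))\sim W_{x(t)}, \tag{2}$$
where $W$ is a publicly known Markov kernel.

**Assumption 2.** (i) For each ordered pair $(i,j)$ of neighbours, there are two joint states that differ only in $x_j$ and give $y_i$ different laws. (ii) Some $W_x$ is not a point mass.

Thus neighbours can communicate, and some noise is present. The model allows path loss, independent fading, interference, quantization and packet loss. It includes the reception model of Ma et al. (2026a), taken with independent links:
$$\hat x_{ij}\sim\mathcal N\big(x_j,(\sigma_{ij}\|x_i-x_j\|^2+r_i)\mathbf I\big),\qquad r_i>0. \tag{3}$$
For joint states $a,b$, write $H(a,b)=H(W_a,W_b)$, and similarly for $\Delta_\epsilon$.

A *controller* specifies $u_i(t)$ as a Borel function of $y_i(0),\dots,y_i(t)$ and of the references known to agent $i$. It has no other randomness. For every $D$, the state must converge almost surely and in mean square to a limit $x^*$. Put $z_l^*=x_i^*-x_j^*$ for $l=(i,j)$.

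### 2.3 Differential Privacy

**Definition 1.** Databases $D,D'$ are adjacent if they differ on at most one edge $l$, and $\|d_l-d_l'\|_1\le\theta$.

The eavesdropper observes $V=(y,x^*)$, where $y=(y(0),y(1),\dots)$. Intermediate states are seen only through $y$.

**Definition 2.** A controller is $(\epsilon,\delta)$-private if, for all adjacent $D,D'$ and all measurable $S$,
$$\mathbb P_D(V\in S)\le e^\epsilon\,\mathbb P_{D'}(V\in S)+\delta .$$

Post-processing, basic composition and group privacy will be used (Dwork and Roth, 2014). The last gives $\mathbb P_D(S)\le e^{M\epsilon}(\mathbb P_{D'}(S)+M\delta)$ for databases at most $M$ adjacent steps apart. Changing each output law by $\eta$ in total variation increases $\delta$ by at most $(1+e^\epsilon)\eta$.

**Remark 1.** Because the receptions are observed, an agent cannot use them as secret coins. The controller of Ma et al. (2026a) is not private against this observer, which their one-step sensitivity analysis does not cover. Their update is $u_i=c(t)K_{i,t}\sum_j(\hat x_{ij}+d_{ij}-x_i)$. Let $n_i$ be the degree of $i$ and $\Pi_t=\prod_{s<t}(\mathbf I-n_ic(s)K_{i,s})$. Then $x_i(t)$ equals $(\mathbf I-\Pi_t)\sum_jd_{ij}/n_i$ plus a known function of $y$. If $0\prec n_ic(t)K_{i,t}\prec\mathbf I$, then $\|\Pi_t\|\le\|\Pi_1\|<1$ for $t\ge1$. Hence $V$ determines every sum $\sum_jd_{ij}$, and on a tree these sums determine $D$.

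**Lemma 1.** For $0<\epsilon\le1$ and $S=\{|\ln(p/q)|>2\epsilon\}$,
$$H^2(P,Q)\le\epsilon^2+2\Delta_\epsilon(P,Q),\qquad P(S)+Q(S)\le\frac{2\Delta_\epsilon(P,Q)}{1-e^{-\epsilon}}.$$

*Proof.* Where $p\ge q$, inserting $\min\{p,e^\epsilon q\}$ gives $(\sqrt p-\sqrt q)^2\le2(p-e^\epsilon q)_++\epsilon^2q$. Where $p>e^{2\epsilon}q$, one has $p-e^\epsilon q\ge(1-e^{-\epsilon})(p+q)/2$. Integrate these inequalities and their symmetric versions. ∎

**Lemma 2.** Let $p,p',p_0$ be probability densities and $0<\kappa\le1$. Let $\zeta$ be $\ln(p/p')$ clipped at $\kappa$, with $\zeta=0$ where $p=p'=0$. Put $w=\int\zeta^2p$, $h=H(p,p')$, $b=H(p_0,p)$ and $\Delta=\Delta_\kappa(p,p')$. Then
$$w\le7h^2,\qquad h^2\le w+2\Delta, \tag{4}$$
$$\Big|\Big(\int\zeta^2p_0\Big)^{1/2}-\sqrt w\Big|\le\kappa b,\qquad \Big|\int\zeta p_0\Big|\le w+\Delta+2b\sqrt w+\kappa b^2. \tag{5}$$

*Proof.* The function $p''=e^{-\zeta}p$ lies between $p$ and $p'$, and $\int|p''-p'|\le\Delta$. Since $\zeta^2/7\le(1-e^{-\zeta/2})^2\le\zeta^2/2$, it follows that $\sqrt{w/7}\le h\le\sqrt{w/2}+\sqrt\Delta$. This proves (4).

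The first bound in (5) is the triangle inequality in $L^2$. For the second,
$$\int\zeta p=\int(e^{-\zeta}-1+\zeta)p+\int(p'-p'')$$
has absolute value at most $w+\Delta$. By Cauchy–Schwarz, $|\int\zeta(p_0-p)|\le b\|\zeta(\sqrt{p_0}+\sqrt p)\|\le b(2\sqrt w+\kappa b)$. ∎

### 2.4 Problem Statement

Define the optimal error on edge $l$ by
$$E_l(\epsilon,\delta)=\sup_{L}\ \inf\ \sup_D\ \theta^{-1}\big(\mathbb E_D\|z_l^*-d_l\|^2\big)^{1/2},\qquad E_l(\epsilon)=\sup_{\delta>0}E_l(\epsilon,\delta).$$
The infimum is over $(\epsilon,\delta)$-private controllers, which may depend on $L$. Thus $E_l(\epsilon)$ is the accuracy that can be guaranteed however large the reference range and however small $\delta$.

Define $E^{\rm cur}(\epsilon)$ in the same way for a trusted curator, who knows $d_l$ and releases an estimate through any randomized $(\epsilon,\delta)$-private mechanism. Since $z_l^*$ is such an estimate, $E^{\rm cur}(\epsilon)\le E_l(\epsilon)$. The same lower bound applies to controllers that inject noise. The Laplace mechanism gives $E^{\rm cur}(\epsilon)\le\sqrt{2n}/\epsilon$.

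**Problem 1.** Determine $E_l(\epsilon)$ from $W$, and decide when it equals $E^{\rm cur}(\epsilon)$.

The following standard identity will be needed.

**Lemma 3.** Let $\Lambda(t),\Lambda'(t)$ be the densities of $(y(0),\dots,y(t-1))$ under two laws, relative to a dominating probability measure. Let $h(t)$ be the Hellinger distance between the two conditional laws of $y(t)$. For a bounded stopping time $\tau$ of these histories,
$$\big\|\sqrt{\Lambda(\tau)}-\sqrt{\Lambda'(\tau)}\big\|^2=\int\sum_{t<\tau}\sqrt{\Lambda(t)\Lambda'(t)}\;h^2(t).$$

*Proof.* The conditional mean of $\sqrt{\Lambda(t+1)\Lambda'(t+1)}$ is $\sqrt{\Lambda(t)\Lambda'(t)}\,(1-h^2(t)/2)$. Sum over $t<\tau$. ∎

## 3. Main Results

This section first constructs a controller for an arbitrary channel and proves it optimal up to constants. It then identifies the channels on which nothing is lost relative to injected noise.

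### 3.1 Differentially Private Cooperative Control Algorithm

Fix an edge $l$. A *chain* of length $M$ is a sequence $a_0,\dots,a_M$ of joint states that agree outside the two endpoints of $l$. Repetitions are allowed, so a chain can be padded to any greater length. For a chain, write $h_j=H(a_{j-1},a_j)$ and $B=H(a_0,a_M)$.

**Definition 3.** An integer $M\ge1$ is *$\epsilon$-feasible* if, for every $\gamma>0$, some chain of length $M$ has $B>0$ and
$$\sum_{j=1}^Mh_j^2\le M\epsilon^2B^2,\qquad \sum_{j=1}^M\Delta_\epsilon(a_{j-1},a_j)\le\gamma B^2. \tag{6}$$
The *resolution* $\Phi_l(\epsilon)$ is the least feasible $M$, or $\infty$ if none exists.

The first condition makes a typical step at most $\epsilon$ times the distance between the ends. The second makes large likelihood ratios across a step negligible.

Controllers are most easily described as *blackboard schemes*. A *query* is a Borel map from one reference $d_l$ into a finite set of joint states that agree outside the endpoints of $l$. A scheme has a fixed finite number of rounds. In each round:

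1. A public coin with finitely many values is tossed.
2. A query is selected from a finite list, as a Borel function of the coins and the earlier outputs.
3. An output is drawn from $W$ at the queried state and is posted in full.

The record $R$ of coins and outputs then selects a terminal joint state from a finite list. A scheme that stops early is padded with constant queries.

**Lemma 4.** Under Assumptions 1 and 2, for every scheme and $\eta>0$ there is a controller that comes to rest after a fixed finite time and has the following property. For every $D$, the law of $V$ is $\eta$-close to that of a $D$-independent randomization of $R$, in which $x^*$ is the terminal state selected by $R$. Each agent always ends at its component of some listed terminal state.

*Proof.* First remove the coins. By Assumption 2(ii), repeated outputs at one fixed state provide independent non-degenerate bits. Finitely many of them approximate any finite distribution, for example through von Neumann's procedure. Given the coin values, these extra outputs do not depend on $D$.

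Next quantize. Only finitely many states are queried. If $\nu$ is the average of their output laws and $T$ is the number of rounds, the record has a density relative to $\nu^{\otimes T}$ that is bounded uniformly in $D$. Finite unions of rectangles form an algebra that generates the product $\sigma$-field. Hence each finitely valued selection rule agrees, outside a set of arbitrarily small measure, with a rule that uses only the cell of each $y_i(t)$ in a finite partition. The replacement alters the run with arbitrarily small probability, uniformly in $D$.

Finally, after each round the agents flood their cell indices through the tree on a fixed schedule. To send one bit from $j$ to $i$, the network holds one of the two states in Assumption 2(i) for many steps. Only $j$ needs to know which one. There are finitely many bits, so the probability of any decoding error can be made arbitrarily small. By (1), each required state can be reached in one step.

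Couple this run with one in which every decoder is given the correct bit. In the latter, all states outside the query rounds are functions of the record, so the receptions at those times are a $D$-independent randomization of it. The two runs agree unless a decoding error occurs. ∎

Now let $\epsilon\le1/2$, and take a chain satisfying (6) with $\gamma\le\epsilon$. Cutting it at the point farthest from $a_0$ and padding preserves (6). One may therefore assume $H(a_0,a_j)\le B$ for all $j$. Let $p_j$ be the density of $W_{a_j}$, and let $\zeta_j$ be $\ln(p_j/p_{j-1})$ clipped at $2\epsilon$.

The following scheme tests a private integer $s\in\{0,\dots,4M\}$. *Gap $k$* separates the values $k-1$ and $k$. Its score tracks the privacy loss between them, and the gap is no longer used once this score is large.

**Algorithm 1** (private test with inherent noise)

1. Set $S_k=0$ for $k=1,\dots,4M$. Call gap $k$ *live* while $|S_k|\le1800\epsilon$.
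2. Repeat $T=\lceil B^{-2}\rceil$ times:
   - If fewer than $2M$ gaps are live, abort with result 1.
   - Draw a public $U$ uniformly from $\{1,\dots,M\}$. Let $k_1<\dots<k_M$ be the live gaps of ranks $U+1,\dots,U+M$.
   - Query the state $a_{\varphi(s)}$, where $\varphi(s)=\#\{j:k_j\le s\}$.
   - On output $y$, add $\zeta_j(y)$ to $S_{k_j}$ for each $j$.
3. Return 1 if the outputs are more likely under $W_{a_M}^{\otimes T}$ than under $W_{a_0}^{\otimes T}$, and 0 otherwise.

### 3.2 Privacy and Accuracy Analysis

**Theorem 1.** Under Assumptions 1 and 2, for every edge $l$ and $0<\epsilon\le1/200$,
$$\tfrac18\,\Phi_l(100\epsilon)\ \le\ E_l(\epsilon)\ \le\ C\sqrt n\;\Phi_l\Big(\frac{\epsilon}{2000n}\Big),$$
where $C$ is an absolute constant. For each $L$ and $\delta>0$, one $(\epsilon,\delta)$-private controller meets the upper bound on all edges and comes to rest in finite time.

*Proof.* Steps 1–3 prove the upper bound, and Steps 4–6 the lower bound. In Steps 1 and 2, $\epsilon$ denotes the parameter of Algorithm 1.

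*Step 1: privacy of the test.* Compare $s=k-1$ with $s=k$. Given the record, they query the same state unless $k=k_j$ for some $j$. In that case they query $a_{j-1}$ and $a_j$. Hence the log-likelihood ratio of the record equals $S_k$, unless an increment of $S_k$ was clipped. Always $|S_k|\le1802\epsilon$.

In each round, a given gap receives a given index $j$ with conditional probability at most $1/M$. Also $TB^2\le3$. By Lemma 1 and (6), under either value of $s$ the probability that an increment of $S_k$ is clipped is at most $\delta'=6\gamma/(1-e^{-\epsilon})$. The record is therefore $(1802\epsilon,\delta')$-private, and $\delta'\to0$ as $\gamma\to0$.

*Step 2: power of the test.* The value $s=0$ always queries $a_0$, and $s=4M$ always queries $a_M$. Put $w_j=\int\zeta_j^2p_j$. By (4) and (6), $\sum w_j\le7M\epsilon^2B^2$, so $\sum\sqrt{w_j}\le\sqrt7M\epsilon B$.

Let $s=0$. By (5), the absolute conditional means of the increments of $S_k$ sum to at most
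$$\frac TM\sum_j\Big(w_j+\Delta_\epsilon(a_{j-1},a_j)+2B\sqrt{w_j}+2\epsilon B^2\Big)\le36\epsilon.$$
Their conditional second moments sum to at most $\frac TM\sum_j(2w_j+8\epsilon^2B^2)\le66\epsilon^2$. Splitting the final score into drift and martingale parts gives $\mathbb E|S_k|\le45\epsilon$.

A gap that is no longer live keeps its score, so each gap dies with probability at most $1/40$. An abort requires more than half of the gaps to die. It therefore has probability at most $1/20$.

Let $\pi_0,\pi_1$ be the probabilities of result 1 under $s=0$ and $s=4M$. An abort can only increase $\pi_1$, so
$$\pi_1-\pi_0\ge\mathrm{TV}(W_{a_0}^{\otimes T},W_{a_M}^{\otimes T})-\tfrac1{20}\ge1-(1-B^2/2)^T-\tfrac1{20}>\tfrac13. \tag{7}$$

*Step 3: reaching the formation.* Use Algorithm 1 with parameter $\epsilon'=\epsilon/(2000n)$ and $M=\Phi_l(\epsilon')$. On an edge with $M=\infty$, simply use the estimate zero.

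For one coordinate $d$ of $d_l$, put $s=\lfloor d/\theta\rfloor$. For $0\le r<\lceil L/(4M)\rceil$, run an independent test on the projection of $s-4Mr$ onto $[0,4M]$, and call its result $o_r$. Let $\hat r$ maximize
$$\sum_{r'<r}\big(o_{r'}-(\pi_0+\pi_1)/2\big)\qquad\text{over }0\le r\le\lceil L/(4M)\rceil .$$
Put $r^*=\lfloor s/(4M)\rfloor$. Tests with $r<r^*$ have input $4M$, and those with $r>r^*$ have input $0$. If $\hat r=r^*\pm k$, then a sum of $k$ independent terms in $[-1,1]$ is nonnegative. By (7), all but at most one of these terms have mean at most $-1/6$. Hoeffding's inequality gives exponential decay in $k$ with absolute constants. Hence $4M\theta\hat r$ estimates $d$ with root mean square error $O(M\theta)$.

Do this for every coordinate and edge. Select the terminal state with $x_1=0$ whose relative states equal the estimates. It exists by Assumption 1. Adjacent databases change the inputs of at most $n$ tests, each by one, so the record is $(\epsilon,n\delta')$-private. Lemma 4, with $\gamma$ and then $\eta$ small enough, proves the upper bound.

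*Step 4: a line of databases.* Take any $(\epsilon,\delta)$-private controller with $L=M$. For $j=0,\dots,M$, let $D_j$ have $d_l=(j\theta,0,\dots,0)$ and all other references zero. Under $D_j$, let $P_j$ be the law of $y$, let $\Lambda_j(t)$ be the density of its first $t$ terms, and write $x^*=F_j(y)$.

The controller is deterministic, and only the endpoints of $l$ know $d_l$. Hence, given the past receptions, the states $a_0(t),\dots,a_M(t)$ used under these databases form a chain.

The event $\{x^*\ne F_{j-1}(y)\}$ has probability zero under $D_{j-1}$, so
$$P_j(F_j\ne F_{j-1})\le\delta. \tag{8}$$
Moreover,
$$\text{if the laws of }x^*\text{ under }D_0,D_M\text{ are }\tfrac12\text{-close, the normalized error is at least }M/4. \tag{9}$$
Indeed, under one of these two databases, $\|z_l^*-d_l\|\ge M\theta/2$ with probability at least $1/4$.

Now fix $1\le M<\Phi_l(100\epsilon)$. Infeasibility and padding give a $\gamma>0$ such that every chain of length $k\le M$ satisfies
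$$H^2(a_0,a_k)\le\frac{1}{10^4M\epsilon^2}\sum_{j\le k}h_j^2+\frac1\gamma\sum_{j\le k}\Delta_{4\epsilon}(a_{j-1},a_j). \tag{10}$$
Below, $o(1)$ tends to zero as $\delta\to0$ with $M,\epsilon,\gamma$ fixed, uniformly over controllers and horizons.

*Step 5: the cost of privacy under one common law.* Put $Z_j(t)=\ln(\Lambda_j(t)/\Lambda_{j-1}(t))$, with $0/0=1$. Let $\tau$ be the first time at which some $|Z_j|$ exceeds $2\epsilon$. Apply Lemma 1 to $P_{j-1},P_j$, stopped when $|Z_j|$ first exceeds $2\epsilon$. Group privacy and a union bound over $j$ then give
$$P_k(\tau<\infty)=o(1)\qquad(0\le k\le M). \tag{11}$$

Let $\Delta_j(t)=\Delta_{4\epsilon}(a_{j-1}(t),a_j(t))$. This is at most the sum of the two conditional probabilities that the increment of $Z_j$ exceeds $4\epsilon$ in absolute value. For $t<\tau$, such an increment forces $\tau=t+1$. Also $\Lambda_0(t)\le e^{2\epsilon M}\Lambda_k(t)$ for all $k$ and $t<\tau$. Consequently,
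$$\mathbb E_0\sum_{t<\tau}\Delta_j(t)\le e^{2\epsilon M}\big(P_{j-1}(\tau<\infty)+P_j(\tau<\infty)\big)=o(1). \tag{12}$$

Fix a finite horizon $T$. Put $\tau'=\min\{\tau,T\}$, $b_j(t)=H(a_0(t),a_j(t))$ and
$$X=\max_j\ \mathbb E_0\sum_{t<\tau'}b_j^2(t)<\infty.$$
Let $S_j$ be the sum of the increments of $Z_j$, each clipped at $4\epsilon$. Before $\tau$ it equals $Z_j$, so $|S_j|\le2\epsilon$ there, and $|S_j(\tau')|\le6\epsilon$.

Apply Lemma 2 to the conditional densities under $D_j,D_{j-1},D_0$, with $\kappa=4\epsilon$. For $t<\tau'$, the conditional mean of the increment of $S_j^2$ under $P_0$ is at least
$$\frac{w_j}2-16\epsilon^2b_j^2-4\epsilon\big(w_j+\Delta_j+2b_j\sqrt{w_j}+4\epsilon b_j^2\big)\ \ge\ \frac{w_j}4-160\epsilon^2b_j^2-\Delta_j .$$
The last step uses $4\epsilon\le1/8$ and $8\epsilon b_j\sqrt{w_j}\le w_j/8+128\epsilon^2b_j^2$. Summing over time and using (4) and (12),
$$\mathbb E_0\sum_{t<\tau'}h_j^2(t)\le\epsilon^2(144+640X)+o(1). \tag{13}$$

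*Step 6: closing the estimate.* All $M$ bounds in (13) hold under the same law $P_0$, so they can be inserted into (10). This gives
$$X\le10^{-4}(144+640X)+o(1),\qquad\text{hence}\qquad X\le\tfrac1{64}+o(1).$$
Reversing the order of the databases gives the same bound for $\mathbb E_M\sum_{t<\tau'}b_M^2(t)$.

By Lemma 3 and $\sqrt{\Lambda_0\Lambda_M}\le(\Lambda_0+\Lambda_M)/2$, the laws $P_0,P_M$ stopped at $\tau'$ have squared Hellinger distance at most $1/64+o(1)$. Using (11) and letting $T\to\infty$ yields $\mathrm{TV}(P_0,P_M)\le1/8+o(1)$.

By (8) and group privacy, $P_M(F_M\ne F_0)=o(1)$. Thus (9) applies for small $\delta$, and $E_l(\epsilon)\ge M/4$ for every $M<\Phi_l(100\epsilon)$. Finally, $B^2\le M\sum h_j^2$ and (6) imply $\Phi_l(100\epsilon)\ge1/(100\epsilon)\ge2$. The stated lower bound follows. ∎

**Remark 2.** Whenever $\Phi_l(\epsilon)$ is finite, it lies between $1/\epsilon$ and $\lceil\epsilon^{-2}\rceil$. Indeed, (6) gives $\sum\Delta_\epsilon\le\gamma M\sum h_j^2$, so some step with $h_j>0$ has $\Delta_\epsilon\le\gamma Mh_j^2$. Padding such steps shows that $\lceil\epsilon^{-2}\rceil$ is feasible. Since $\Phi_l$ is nonincreasing, every channel has either $E_l(\epsilon)=O(\epsilon^{-2})$, or $E_l(\epsilon)=\infty$ for all small $\epsilon$.

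### 3.3 Comparison with Injected Noise

**Definition 4.** For an edge $l$, let
$$\rho_m=\sup\frac{H^2(a_0,a_m)}{\sum_{j=1}^mH^2(a_{j-1},a_j)},$$
where the supremum is over chains with a positive denominator. The channel is *line-fitting* at $l$ if $\rho_m=m$ for every $m$.

Always $\rho_m\le m$. Equality means that square roots of output densities can be placed, with arbitrarily small relative error, at $m+1$ equally spaced points of a line.

**Theorem 2.** Let Assumptions 1 and 2 hold, and fix an edge $l$.

**(a)** Suppose that the channel is line-fitting at $l$. Let $\mathcal M$ be any randomized mechanism from $[0,L\theta]^n$ to a finite subset of $\mathbb R^n$, and let $\eta>0$. There are a controller and a kernel $\Gamma$ such that, for every $D$, the law of $(z_l^*,V)$ is $\eta$-close to that of $(Y,V')$, where $Y\sim\mathcal M(d_l)$ and $V'\sim\Gamma(\cdot\mid Y)$. Consequently,
$$E_l(\epsilon)=E^{\rm cur}(\epsilon)\qquad\text{for every }\epsilon>0.$$

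**(b)** Otherwise, there are $\alpha\in(1,2)$ and $C_0$ such that
$$\rho_r\le C_0r^{\alpha-1}\qquad(r\ge1). \tag{14}$$
For any such $\alpha$ and $C_0$ there is $c>0$ with
$$E_l(\epsilon,\delta)\ge c\,(\epsilon^2+\delta)^{-1/\alpha}\qquad\text{whenever }\epsilon^2+\delta\le c .$$

In case (a), up to $\eta$, the formation follows the law of $\mathcal M$ and the infinite observation reveals nothing beyond its output. In case (b), the exponent $2/\alpha$ of $1/\epsilon$ exceeds the curator's exponent 1.

*Proof.* Steps 1–3 prove (a), and Step 4 proves (b).

*Step 1: a nearly linear family of laws.* The claim is as follows. For every $m\ge1$ and $\gamma>0$, there are a chain $a_{-m},\dots,a_m$ and a function $g$ with $\int g\,dW_{a_0}=0$, $\|g\|_\infty\le\gamma$ and $\|g\|_2>0$, such that
$$H\big(W_{a_j},(1+jg)W_{a_0}\big)\le\gamma\|g\|_2\qquad(|j|\le m). \tag{15}$$
Here $\|\cdot\|_2$ is the norm of $L^2(W_{a_0})$.

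Take $J\ge4m+11$ and a chain $a_{-J},\dots,a_J$ with square-root densities $f_j$. Put $u=(f_J-f_{-J})/(2J)$, so that $\|u\|\le1/J$. Then
$$\sum_j\|f_j-f_{j-1}-u\|^2=\sum_jh_j^2-2J\|u\|^2 .$$
Since $\rho_{2J}=2J$, this can be made arbitrarily small relative to $\|u\|^2>0$. Choose the chain so that $r_j=f_j-f_0-ju$ satisfies $\|r_j\|\le\|u\|/J$ for all $j$.

Nonnegativity of $f_{\pm J}$ gives $J|u|\le f_0+|r_J|+|r_{-J}|$. Let $u'$ be $u$ clipped pointwise at $f_0/J$. Then $\|u-u'\|\le2\|u\|/J^2$, and so
$$\|f_j-f_0-ju'\|\le3\|u\|/J\qquad(|j|\le J).$$
Put $\mu=\int u'f_0$. The case $j=1$ and $\|f_1\|=1$ give $|2\mu+\|u'\|^2|\le9\|u\|/J$. Hence $|\mu|\le5\|u\|/J$.

Set $g=2(u'/f_0-\mu)$, with $u'/f_0=0$ where $f_0=0$. This function has mean zero, $\|g\|_\infty\le4/J$ and $\|g\|_2\ge\|u\|$. Using $|\sqrt{1+v}-1-v/2|\le v^2/2$ for $v\ge-1$,
$$\|f_j-f_0\sqrt{1+jg}\|\le(3+5m+2m^2)\|g\|_2/J\qquad(|j|\le m).$$
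Taking $J$ large proves the claim.

*Step 2: emulating one bit.* Suppose that a bit should equal 1 with probability $q=q(d_l)$. Let $\eta<1/4$. At a cost of $\eta$, round $q$ into a finite subset of $[\eta,1-\eta]$. For $\lambda\in[0,1]$, put
$$\psi(\lambda)=\lambda q+(1-\lambda)(1-q),\qquad v(\lambda)=\frac{2q-1}{\psi(\lambda)},$$
so that $|v|\le1/\eta$. Apply Step 1 with $k=\lceil\eta^{-3/2}\rceil$, $m=\lceil k/\eta\rceil$ and $\gamma=\eta/(2m)$.

The scheme has $T=\lceil(\eta k^2\|g\|_2^2)^{-1}\rceil$ rounds and maintains a public number $\lambda_t$, starting from $1/2$. While $\lambda_t\in(\eta,1-\eta)$, it queries $a_j$, where $j$ is the integer nearest to $kv(\lambda_t)$, and sets
$$\lambda_{t+1}=\lambda_t+kg(y(t)).$$
Once $\lambda_t$ leaves this interval, it is frozen and $a_0$ is queried. Since $k\gamma<\eta$, it always stays in $(0,1)$. The result is 1 if $\lambda_T>1/2$, and 0 otherwise. Only finitely many queries occur, since $q$ takes finitely many values.

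Compare this with an ideal run in which each active round has density $1+kv(\lambda_t)g$ relative to $W_{a_0}$. By (15) and the rounding of $j$, the conditional laws in the two runs are within Hellinger distance $2\|g\|_2$. By Lemma 3, the two records have squared distance at most $4T\|g\|_2^2\le5\eta^2$.

The ideal densities telescope, because $1+kv(\lambda_t)g(y(t))=\psi(\lambda_{t+1})/\psi(\lambda_t)$. With $Q=W_{a_0}^{\otimes T}$, the ideal record therefore has law
$$2\psi(\lambda_T)\,Q=q\,\Gamma_1+(1-q)\,\Gamma_0,\qquad \Gamma_1=2\lambda_TQ,\quad\Gamma_0=2(1-\lambda_T)Q .$$
Under $Q$, the process $\lambda_t$ is a martingale. Hence $\Gamma_0,\Gamma_1$ are probability laws, and they do not depend on $d_l$.

This martingale has variance at most $1/4$, and each active round has conditional variance $k^2\|g\|_2^2$. The $Q$-probability of no exit is thus at most $\eta/4$. It follows that $\Gamma_1(\lambda_T\le1/2)$ and $\Gamma_0(\lambda_T>1/2)$ are at most $3\eta$. So, uniformly in $d_l$, the result and the record are jointly $O(\eta)$-close to a Bernoulli$(q)$ bit $o$ followed by a sample from $\Gamma_o$.

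*Step 3: emulating a mechanism.* Encode the output of $\mathcal M$ by a fixed number of bits. Given the earlier bits, the next one is Bernoulli with a parameter that depends on $d_l$. Apply Step 2 to the bits in turn, so that the errors add. Select a terminal state whose relative state on $l$ is the decoded output, and apply Lemma 4. After $\eta$ is reduced, this proves the emulation statement.

Now fix $L$ and $\delta$, and take a nearly optimal $(\epsilon,\delta/2)$-private curator. Projecting its estimate onto $[0,L\theta]^n$ and rounding it to a fine grid preserves privacy and adds arbitrarily little error. Emulate the result with $(1+e^\epsilon)\eta\le\delta/2$. The controller is $(\epsilon,\delta)$-private. Its terminal states are bounded independently of $\eta$, so its error tends to that of the rounded curator as $\eta\to0$. Thus $E_l(\epsilon)\le E^{\rm cur}(\epsilon)$, which proves (a).

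*Step 4: the polynomial loss.* Padding shows that $\rho_r$ is nondecreasing. Splitting a chain into blocks shows that $\rho_{rr'}\le\rho_r\rho_{r'}$. If $\rho_m<m$, choose $\alpha\in(1,2)$ with $\rho_m\le m^{\alpha-1}$. Then (14) holds with $C_0=m$.

Use the line of databases from Step 4 of the proof of Theorem 1, with $M$ a power of two and $\epsilon\le1$. By Lemma 1, $H^2(P_{j-1},P_j)\le h^2:=\epsilon^2+4\delta$. Let $\tau$ be the first time at which $\max_j\Lambda_j>4\min_j\Lambda_j$, and put $f_j=\sqrt{\Lambda_j(\min\{\tau,T\})}$.

Before $\tau$, the weights in Lemma 3 for any two pairs of databases differ by a factor of at most 4. Together with (14), this gives
$$\|f_{i+r}-f_i\|^2\le4C_0r^{\alpha-1}\sum_{j=i+1}^{i+r}\|f_j-f_{j-1}\|^2\le4C_0r^\alpha h^2 .$$
As in the Rademacher–Menshov argument, each $f_j-f_0$ is a sum of increments over dyadic intervals, with at most one of each length. There are $M/r$ dyadic intervals of length $r$. Since $\alpha>1$,
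$$\Big\|\max_j|f_j-f_0|\Big\|\le\sum_{r=1,2,4,\dots,M}\Big(\frac Mr\,4C_0r^\alpha h^2\Big)^{1/2}\le A:=C_1M^{\alpha/2}h,$$
where $C_1$ depends only on $\alpha$ and $C_0$.

On $\{\tau\le T\}$, one has $\max_j|f_j-f_0|\ge f_0/4$. Letting $T\to\infty$ therefore gives
$$P_0(\tau<\infty)\le16A^2,\qquad \mathrm{TV}(P_0,P_M)\le A+16A^2 .$$
On $\{\tau=\infty\}$, the measures satisfy $P_0\le4P_j$ for every $j$. So (8) yields $P_0(F_0\ne F_M)\le16A^2+4M\delta$.

Since $4M\delta\le M^\alpha h^2$, condition (9) holds whenever $M^\alpha h^2$ is below a sufficiently small constant. Taking the largest such power of two proves (b). ∎

**Remark 3.** Suppose that a channel has $E_l(\epsilon,\epsilon^2)\le\epsilon^{-1-o(1)}$ along some sequence $\epsilon\to0$. Then it cannot be in case (b). Coming within a subpolynomial factor of the Laplace mechanism on this one task therefore implies that the channel can emulate every finite-valued mechanism.

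### 3.4 Examples

In an *additive channel*, agent $i$ receives $x_j$ plus noise from each neighbour $j$. All noise coordinates are independent and have the same density $f$.

**Corollary 1.** Under Assumptions 1 and 2, the following hold on every edge.

| Channel | Optimal error |
|---|---|
| Distance-dependent model (3) | $E_l(\epsilon)=E^{\rm cur}(\epsilon)$ |
| Additive, $f(z)\propto e^{-\lvert z\rvert^\beta}$, $\beta\ge1/2$ | $E_l(\epsilon)=E^{\rm cur}(\epsilon)$ |
| Additive, $f(z)\propto e^{-\lvert z\rvert^\beta}$, $0<\beta<1/2$ | $E_l(\epsilon,\delta)\asymp\epsilon^{-2/(1+2\beta)}$ for small $\epsilon$, uniformly in $0<\delta\le\epsilon^2$ |
| Additive, triangular $f(z)=(1-\lvert z\rvert)_+$ | $E_l(\epsilon)=E^{\rm cur}(\epsilon)$ |
| Additive, $f$ uniform on an interval | $E_l(\epsilon)=\infty$ for small $\epsilon$ |
| Finitely many distinct laws $W_x$ | $E_l(\epsilon)=\infty$ for small $\epsilon$ |

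*Proof.* Move one coordinate of one endpoint in $M$ equal steps of size $s$, and let $s\to0$. For (3), the square-root density has a nonzero $L^2$ derivative along this line. Hence $B^2/\sum h_j^2\to M$, and the channel is line-fitting.

For an additive channel, put $\chi(s)=H^2(f,f(\cdot-s))$. Then $1-H^2(a,b)/2$ is the product of the factors $1-\chi/2$ over the received coordinates. The following asymptotics are classical; see Ibragimov and Has'minskii (1981) for densities with singularities.

- If $\beta>1/2$, then $(\sqrt f)'\in L^2$, so $\chi(s)\sim cs^2$.
- If $\beta=1/2$ or $f$ is triangular, then $((\sqrt f)')^2$ is asymptotic to a multiple of the inverse distance to each singular point. Points within $2s$ of a singularity contribute $O(s^2)$, and the others give $\chi(s)\sim cs^2\ln(1/s)$.
- If $\beta<1/2$, the substitution $z=sw$ gives $\chi(s)\sim cs^{1+2\beta}$, since $\int(|w|^\beta-|w-1|^\beta)^2dw<\infty$.

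In the first two cases, $B^2/\sum h_j^2\to M$, so Theorem 2(a) applies.

In the third case, put $\alpha=1+2\beta$. The ratio tends to $M^{\alpha-1}$. The absolute log-likelihood ratio across a step is at most $Ns^\beta$, so $\Delta_\epsilon=0$ for small $s$. Every $M>\epsilon^{-2/\alpha}$ is therefore feasible, and Theorem 1 gives the upper bound.

For the lower bound, $\chi$ is continuous, positive away from zero, and tends to 2 at infinity. Hence $H^2(a,b)\asymp\min\{1,\|a-b\|\}^\alpha$. The triangle inequality for $\min\{1,\|a-b\|\}$ and Hölder's inequality give (14) with this $\alpha$. Theorem 2(b) then gives the matching bound.

For uniform noise, $\Delta_\epsilon=H^2$ for every pair of states. For finitely many laws, $\Delta_\epsilon\ge H^2/2$ for every pair once $\epsilon$ is small, because $\Delta_\epsilon\to2\,\mathrm{TV}$ as $\epsilon\to0$. In both cases $\sum\Delta_\epsilon\ge B^2/(2M)$. No length is feasible, and Theorem 1 applies. ∎

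**Remark 4.** Noise power does not decide the outcome. Uniform noise of any width gives infinite error for small $\epsilon$ and vanishing $\delta$. The sum of two independent copies is triangular and matches the curator. The triangular case also shows that finite Fisher information is not necessary.

## 4. Conclusion

For deterministic formation control on a tree over a known memoryless channel, the privacy value of inherent noise is governed by the geometry of one channel use. The resolution $\Phi_l$ gives the optimal error for small $\epsilon$ and vanishing $\delta$, up to channel-independent factors in the error and in $\epsilon$. Line-fitting channels match a trusted curator, and all other channels lose at least a power of $1/\epsilon$. The constructions may need long running times and large inputs, and they assume that the eavesdropper has no further measurements of the moving agents. The effects of deadlines, input bounds and channel uncertainty are not determined here.
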